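# On the Local Problem Size Needed for Distributed Exact Sparse Linear Regression over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual decomposition treats $k$-sparse ridge regression with $p$ features by having each agent solve a smaller sparse regression. We determine how small these local problems can be in the worst case. The objective may be split among any number of agents, in any data-dependent way, provided that each receives at most $m$ rows and a diagonal term. For $2\le k<p$, the duality gap can be closed on all instances if and only if $m\ge p-1$. For $k\ge3$, $p/k\to\infty$ and fixed $\varepsilon\in(0,1)$, the least $m$ that guarantees relative gap $\varepsilon$ is
$$(2+o(1))\,\frac{k\ln(p/k)}{-\varepsilon-\ln(1-\varepsilon)}.$$
Gaussian mixing of the rows attains this value with all multipliers equal to zero. For large $p$, $k\ge2$ and $k,m\le p^{1/8}$, the worst-case gap has order $\min\{1,\sqrt{k\ln p/m}\}$ even if the supports also carry multipliers. The hard instances have a ridge term that is small relative to the data. The zero-gap claim of Anh-Nguyen and Uribe is therefore false, and redistributing the data cannot restore it with small local problems.

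## I. Introduction

Sparse linear models are easy to interpret, and integer programming can now fit them exactly at large scale on one machine [2]. When the data are spread over a network, one would like to replace the large integer program by many small ones.

Anh-Nguyen and Uribe [1] proposed such a method for
$$z^*=\min_{\|w\|_0\le k}F(w),\qquad F(w)=\|Y-Xw\|^2+\mu\|w\|^2,\tag{1}$$
where $w\in\mathbb R^p$ and $\mu>0$. Each agent solves a sparse regression on its own rows, and Lagrange multipliers push the local solutions toward agreement. Lemma 1 of [1] asserts that the resulting dual has no gap. It can fail with two agents and two features, as we show in Section IV.

Such a failure might be blamed on a poor assignment of the data. In this work, we ask what the method can achieve under the best assignment. A designer who sees the whole instance may use any number of agents, mix rows linearly, and move diagonal terms freely. The only restriction is that each agent receives at most $m$ rows in addition to a diagonal term. Let $\Gamma(p,k,m)$ be the worst relative gap that remains, and put
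$$h(x)=-x-\ln(1-x).$$
Our main result is that, for $k\ge3$, $p/k\to\infty$ and $m\le k(p/k)^{o(1)}$,
$$\Gamma(p,k,m)=(1+o(1))\,h^{-1}\!\left(\frac{2k\ln(p/k)}{m}\right).\tag{2}$$
In this range a small gap $\varepsilon$ costs about $4k\ln(p/k)/\varepsilon^2$ rows per agent. With $o(k\ln(p/k))$ rows, the best dual bound can be a vanishing fraction of $z^*$. We also show that exactness requires $m\ge p-1$ whenever $2\le k<p$. These are worst-case statements, with no bound on the condition number.

Lagrangian decomposition is known to convexify each piece of the objective separately [3]. Our question thus also concerns the relaxations of (1) that convexify diagonal pieces [4], rank-one pieces [5], or low-rank pieces [6]. Those relaxations share the support indicators as well as the regressor. We show that they have worst-case gap at least of order $\min\{1,\sqrt{k\ln p/m}\}$ with pieces of rank $m$, for large $p$, $k\ge2$ and $k,m\le p^{1/8}$. Recent guarantees for relaxations of (1) include those for Gaussian designs [7] and for data of low total rank [8]. We know of no earlier tight bound over all decompositions of a given rank.

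Mixing rows before distributing them has been used to protect against slow machines [9]. The closest quantitative results come from sketching. Mai et al. [10] showed that one oblivious sketch needs $\Theta(k\ln(p/k)/\varepsilon^2)$ rows to yield an approximate sparse minimizer, and distributed sketches for the Lasso are studied in [11]. The sharp constant $4$ is known for oblivious Johnson–Lindenstrauss maps [12]. Larsen and Nelson [13] proved an order-optimal lower bound for data-dependent linear embeddings, using Gaussian points and a net over all maps. Formula (2) concerns a different quantity, the certified bound. It gives the sharp constant against arbitrarily many data-dependent sketches that are coordinated by optimal multipliers.

The main step is to build $k$ sets of vectors whose sums are all long, although every quadratic form of rank $m$ finds one sum short. We find that sum in stages, each of which steers the partial sum toward the kernel of the form. The schedule is modeled on Föllmer's entropy-optimal drift (see [14]). A convexity argument lets us use only the first two moments of each stage. This avoids a net over the forms and reaches every $k=o(p)$.

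Section II defines the model and proves the theorems from two geometric constructions. Section III supplies the constructions. Section IV gives numerical examples, and Section V lists what remains open.

**Notation:** We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. A matrix is *admissible* if it is positive semidefinite of rank at most $m$. Sums of sets are Minkowski sums. The function $h$ is convex and increasing on $[0,1)$, with $h(0)=0$ and $h(x)\ge x^2/2$.

We use the following standard facts [16].

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.
- An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$.
- A subset of a ball of radius $R$ in a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2R/\eta)^d$.

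Markov's inequality for $\exp(-x\chi^2/(2-2x))$ gives, for $0\le k<m$ and $0<x<1$,
$$\mathbb P\big(\chi^2_{m-k}\le(1-x)m\big)\le(1-x)^{-k/2}e^{-mh(x)/2}.\tag{3}$$

## II. Splittings and Results

Assume $Y\ne0$, so that $z^*>0$. Let $\mathcal C_m$ be the cone of matrices $A+\Lambda$, with $A$ admissible and $\Lambda$ diagonal and nonnegative. An *$m$-splitting* is an identity $F=\sum_{i=1}^NF_i$, where each $F_i(w)$ is $w^TH_iw$ plus an affine function and $H_i\in\mathcal C_m$. The number $N$ is arbitrary. Giving each agent at most $m$ rows and a share of the ridge term is one example.

Call $(w,s)$ *feasible* if $s\in\{0,1\}^p$, $\mathbf 1^Ts\le k$, and $w_j=0$ whenever $s_j=0$. For multipliers with $\sum_i\lambda^i=\sum_i\pi^i=0$, set
$$\phi(\lambda,\pi)=\sum_{i=1}^N\ \inf_{(w,s)\text{ feasible}}\big\{F_i(w)+\langle\lambda^i,w\rangle+\langle\pi^i,s\rangle\big\}.$$
The algorithm of [1] ascends $\phi(\lambda,0)$. Its local problems have no box constraint, and its linear terms lie in the range of a graph Laplacian. On any connected graph, these are exactly the families that sum to zero.

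Let $z_m$ be the supremum of $\phi(\lambda,0)$ over all $m$-splittings and multipliers. Let $z_m^+$ be the same supremum for $\phi(\lambda,\pi)$. Then $0\le z_m\le z_m^+\le z^*$. Define
$$\Gamma(p,k,m)=\sup_{X,Y,\mu}\Big(1-\frac{z_m}{z^*}\Big),\qquad\Gamma^+(p,k,m)=\sup_{X,Y,\mu}\Big(1-\frac{z_m^+}{z^*}\Big).$$
Both are nonincreasing in $m$, and $\Gamma^+\le\Gamma$. Since the data can be rescaled, fixing $\mu$ changes neither.

To bound all splittings at once, fix $\bar w\in\mathbb R^p$. For $H\succeq0$, let
$$\psi(H)=\inf\ \mathbb E\,(U-\bar w)^TH(U-\bar w),$$
where the infimum is over finitely supported random feasible pairs $(U,S)$ with $\mathbb EU=\bar w$. Define $\psi^+$ by also requiring $\mathbb ES=\bar s$, where $(\bar w,\bar s)$ is a fixed convex combination of feasible pairs. Both functions are finite infima of linear functions. They are therefore positively homogeneous and upper semicontinuous.

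**Lemma 1.** Let $H_0\succeq0$, and suppose that no coordinate vanishes on all of $\ker H_0$. Let $C$ be symmetric, with $\psi(A)\le\operatorname{tr}(CA)$ for every admissible $A$ whose range lies in that of $H_0$. For instances with $X^TX+\mu I=H_0+\tau I$,
$$z_m\le F(\bar w)+\operatorname{tr}(CH_0)+o(1)\qquad\text{as }\tau\to0.$$
The same holds with $\psi^+$ and $z_m^+$.

*Proof.* Bound each agent's infimum by its average over a random feasible pair with the prescribed mean. The multiplier terms cancel, so the dual value is at most
$$F(\bar w)+\sum_i\psi(H_i).\tag{4}$$

Let $Q$ be the orthogonal projector onto $\ker H_0$. Its diagonal is positive. If $H=A+\Lambda\in\mathcal C_m$ has $\operatorname{tr}(QH)=0$, then $\Lambda=0$ and the range of $A$ lies in that of $H_0$. Hence $\psi(H)\le\operatorname{tr}(CH)$ for such $H$.

Fix $\delta>0$. The trace-one slice of $\mathcal C_m$ is compact. Its subset on which $\psi(H)-\operatorname{tr}(CH)\ge\delta$ is also compact. On that subset, this difference is bounded and $\operatorname{tr}(QH)$ is bounded away from zero. So, for some $M\ge0$,
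$$\psi(H)\le\operatorname{tr}\big((C+\delta I+MQ)H\big)\qquad\text{for all }H\in\mathcal C_m.$$
Since $\sum_iH_i=H_0+\tau I$ and $QH_0=0$, the sum in (4) is at most
$$\operatorname{tr}(CH_0)+\delta\operatorname{tr}H_0+\tau\operatorname{tr}(C+\delta I+MQ).$$
Let $\tau\to0$ and then $\delta\to0$. The proof for $\psi^+$ is identical. ∎

**Remark 1.** With $\psi^+$, expression (4) also bounds the sum of the convex envelopes of the pieces at $(\bar w,\bar s)$. Our lower bounds on $\Gamma^+$ therefore apply to every relaxation that replaces each piece of an $m$-splitting by a convex underestimator on the feasible pairs.

The upper bounds use the following splitting. It has the form used in [1], with local rows and equal ridge shares.

> **Algorithm 1** (Gaussian splitting of data $[X,Y]$ with $n_X$ rows)
>
> 1. Draw $\Pi_1,\dots,\Pi_{N}\in\mathbb R^{m\times n_X}$ with independent $\mathcal N(0,1/m)$ entries.
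> 2. Set $\theta=\max\{N+n_X,\ \|\sum_i\Pi_i^T\Pi_i\|\}$.
> 3. Give agent $i\in[N]$ the rows $\theta^{-1/2}\Pi_i[X,Y]$.
> 4. Give one row of $(I-\theta^{-1}\sum_i\Pi_i^T\Pi_i)^{1/2}[X,Y]$ to each of $n_X$ further agents.
> 5. Divide the ridge term equally among all agents.

**Proposition 2.** For $m>k$ and $0<x<1$,
$$\Gamma(p,k,m)\le x+q,\qquad q=\binom pk(1-x)^{-k/2}e^{-mh(x)/2}.$$
Algorithm 1 with zero multipliers achieves this bound almost surely as $N\to\infty$.

*Proof.* Let $\Pi$ be one of the Gaussian matrices. Fix a support $T$ of size $k$, and let $w_T$ minimize $F$ on that support. The residual $Xw_T-Y$ is nonzero, because otherwise stationarity would give $w_T=0$ and $Y=0$. Let $e$ be its unit direction.

Let $W$ be the span of $Y$ and the columns in $T$. Put $\xi_T=\operatorname{dist}(\Pi e,\Pi(W\cap e^\perp))^2$. The vector $\Pi e$ is independent of the restriction of $\Pi$ to $e^\perp$, so $m\xi_T$ is chi-squared with at least $m-k$ degrees of freedom. Moreover, $\|\Pi u\|^2\ge\xi_T\langle u,e\rangle^2$ for all $u\in W$.

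The convex function $\langle Xw-Y,e\rangle^2+\mu\|w\|^2$ has the same value and gradient as $F$ at $w_T$. It is therefore at least $z^*$ on the support $T$. By (3), with probability at least $1-q$ every $\xi_T$ is at least $1-x$. In that case
$$\min_{\|w\|_0\le k}\ \|\Pi(Xw-Y)\|^2+\mu\|w\|^2\ge(1-x)z^*.$$
The objective of agent $i\le N$ is at least $1/\theta$ times this objective with $\Pi=\Pi_i$, and all local objectives are nonnegative. The law of large numbers gives $\theta/N\to1$ and $\liminf\phi(0,0)\ge(1-x-q)z^*$. ∎

Next we turn vector configurations into hard instances. A finite set $\mathcal V\subset\mathbb R^d$ is *$t$-evasive* if, for every admissible $A$, some $v\in\mathcal V$ satisfies $v^TAv\le t\operatorname{tr}A$.

**Proposition 3.** Let $\ell\ge2$ and $3k\ell\le p$. Let $v_{a,j}\in\mathbb R^d$, for $a\in[k]$ and $j\in[\ell]$, satisfy
$$\Big\|\sum_a\pm v_{a,j_a}\Big\|^2\ge\Delta>0\quad\text{for all signs and indices.}\tag{5}$$

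(a) If $k\ge3$ and the set of sums $\sum_av_{a,j_a}$ is $t$-evasive, then $\Gamma(p,k,m)\ge1-td/\Delta$.

(b) Suppose that for every admissible $A$ there are possibly dependent indices $J_1,\dots,J_k$, each uniform on $[\ell]$, such that $v=\sum_av_{a,J_a}$ has $\mathbb E\,v^TAv\le t\operatorname{tr}A$. Then $\Gamma^+(p,k,m)\ge1-td/\Delta$.

*Proof.* Take $K$ large and $Y=(K\mathbf 1,0)\in\mathbb R^k\times\mathbb R^d$. For each $(a,j)$, give $X$ the three columns
$$(Ke_a,\ v_{a,j}),\qquad(Ke_a,\ -v_{a,j}),\qquad(0,\ v_{a,j}-v_{a,1}).$$
Denote the corresponding unit vectors of $\mathbb R^p$ by $f^+_{a,j}$, $f^-_{a,j}$ and $f^0_{a,j}$. All remaining columns are zero.

*The primal value.* Suppose that $w$ is $k$-sparse and $\|Xw-Y\|^2\le\Delta<K^2$. For each $a$, the coefficients of the columns containing $Ke_a$ sum to within $\sqrt\Delta/K$ of 1. So $w$ uses exactly one such column for each $a$, and no other column. The last $d$ coordinates of $Xw$ are then within $O(1/K)$ of a signed sum. Hence $z^*\ge\Delta-O(1/K)$ for every $\mu$.

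*The dual value.* We apply Lemma 1 with $H_0=X^TX$. The 3-sparse vectors
$$r^\pm_{a,j}=f^\pm_{a,j}-f^\pm_{a,1}\mp f^0_{a,j}$$
lie in $\ker X$. Together with the zero columns, they show that no coordinate vanishes on $\ker H_0$.

For a symmetric $p\times p$ matrix $A$, put $\hat A=(X^\dagger)^TAX^\dagger$, where $X^\dagger$ is the pseudoinverse. Let $A'$ be the lower right $d\times d$ block of $\hat A$, and define $C$ by $\operatorname{tr}(CA)=\operatorname{tr}A'$. For $A=H_0$ the matrix $\hat A$ is an orthogonal projector, so $\operatorname{tr}(CH_0)\le d$.

Now let $A$ be admissible with range in that of $H_0$. Then $A=X^T\hat AX$, and $A'$ is admissible. For a sum $v=\sum_av_{a,j_a}$, the $k$-sparse vectors $u^\pm=\sum_af^\pm_{a,j_a}$ satisfy $Xu^\pm-Y=(0,\pm v)$.

For (a), take $\bar w=\frac12\sum_a(f^+_{a,1}+f^-_{a,1})$, so that $X\bar w=Y$. Choose $v$ with $v^TA'v\le t\operatorname{tr}A'$. We have
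$$\tfrac12(u^++u^-)-\bar w=\tfrac12\sum_a(r^+_{a,j_a}+r^-_{a,j_a}).$$
For $0<\theta<1$, let $U$ take each value $u^\pm/(1-\theta)$ with probability $(1-\theta)/2$. Let it take each of the $2k$ values $-(k/\theta)r^\pm_{a,j_a}$ with probability $\theta/(2k)$. Then $\mathbb EU=\bar w$, and $U$ is $k$-sparse because $k\ge3$. On the last $2k$ values, $X(U-\bar w)=-Y$. Letting $\theta\to0$ gives $\psi(A)\le v^TA'v\le t\operatorname{tr}(CA)$.

For (b), use the random indices supplied for $A'$, and let $U=S=u^\pm$ with an independent fair sign. The mean $\bar w=\bar s=\frac1{2\ell}\sum_{a,j}(f^+_{a,j}+f^-_{a,j})$ does not depend on $A$, and $X\bar w=Y$. Hence $\psi^+(A)\le t\operatorname{tr}(CA)$.

In both cases $F(\bar w)=\mu\|\bar w\|^2$. Lemma 1 bounds the dual value by $td+o(1)$ as $\mu\to0$. Choose $K$ large and then $\mu$ small. ∎

We can now prove the main result.

**Theorem 4.** Consider any sequence of parameters with $k\ge3$, $n=p/k\to\infty$ and $1\le m\le kn^{o(1)}$. Let $\varepsilon\in(0,1)$ solve $mh(\varepsilon)=2k\ln n$. Then
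$$\Gamma(p,k,m)=(1+o(1))\,\varepsilon.$$

*Proof.* The bound on $m$ gives $\varepsilon\ge n^{-o(1)}$. Fix $\delta\in(0,1/6)$.

For the upper bound, put $x=(1+\delta)\varepsilon$. If $x>1-\delta$, then $\Gamma\le1\le x/(1-\delta)$. Otherwise $m>k$ for large $n$, and $h(x)\ge(1+\delta)h(\varepsilon)$ by convexity. Since $\binom pk\le(en)^k$, Proposition 2 gives
$$\Gamma\le x+(e\,\delta^{-1/2}n^{-\delta})^k=x+o(\varepsilon).$$

For the lower bound, put $x=(1-6\delta)\varepsilon$. By convexity, $mh(x)\le2(1-6\delta)k\ln n$. Proposition 10 below supplies vectors satisfying Proposition 3(a) with $t=1-x$ and $\Delta=(1-o(x))d$. Hence $\Gamma\ge x-o(x)$. Let $\delta\to0$ in both bounds. ∎

By monotonicity in $m$, the least $m$ with $\Gamma\le\varepsilon$ is $(2+o(1))k\ln(p/k)/h(\varepsilon)$ for each fixed $\varepsilon\in(0,1)$. The next theorem covers multipliers on the supports, and also $k=2$, up to constant factors.

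**Theorem 5.** There is an absolute constant $c>0$ such that, for all large $p$, $2\le k\le p^{1/8}$ and $1\le m\le p^{1/8}$,
$$c\min\Big\{1,\sqrt{\tfrac{k\ln p}{m}}\Big\}\le\Gamma^+(p,k,m)\le\Gamma(p,k,m)\le\min\Big\{1,\ 8\sqrt{\tfrac{k\ln p}{m}}\Big\}.$$

*Proof.* Put $x=4\sqrt{k\ln p/m}$. If $x>1/2$, the upper bound is trivial. Otherwise $m>k$, and Proposition 2 applies with $q\le2^{k/2}p^{-3k}\le x$.

For the lower bound, Proposition 11 below and Proposition 3(b) give
$$\Gamma^+\ge1-\frac{1-g/2}{1-g/4}\ge\frac g4,$$
where $g$ is at least a constant times $\min\{1,\sqrt{k\ln p/m}\}$. ∎

Closing the gap completely requires much larger local problems.

**Theorem 6.** Let $2\le k<p$. If $m\ge p-1$, then $\Gamma(p,k,m)=\Gamma^+(p,k,m)=0$. If $m\le p-2$, both are positive.

*Proof.* Subtracting its least eigenvalue times $I$ shows that every positive semidefinite matrix lies in $\mathcal C_{p-1}$. So one agent suffices when $m\ge p-1$.

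Let $m\le p-2$, $H_0=I-\mathbf 1\mathbf 1^T/p$ and $\bar w=\bar s=(k/p)\mathbf 1$. Let $S$ be the indicator of a uniform $k$-subset. For a nonzero admissible $A$ with $A\mathbf 1=0$,
$$\mathbb E\,S^TAS=\kappa\operatorname{tr}A,\qquad\kappa=\frac{k(p-k)}{p(p-1)}.$$
Define $\zeta_j=S_j\big((AS)_j-\mathbb E[(AS)_j\mid S_j=1]\big)$. The pair $(S-\theta\zeta,S)$ is feasible and has mean $(\bar w,\bar s)$. Its cost in $\psi^+(A)$ is
$$\kappa\operatorname{tr}A-2\theta\,\mathbb E\|\zeta\|^2+O(\theta^2).$$

Suppose that $\zeta\equiv0$. Then all sums of $k-1$ off-diagonal entries in a given row of $A$ are equal. Since $1\le k-1\le p-2$, the off-diagonal entries in each row are equal. By symmetry they are all equal, so $A$ is a positive multiple of $H_0$. This is impossible, because $H_0$ has rank $p-1$.

Thus $\psi^+(A)<\kappa\operatorname{tr}A$. By upper semicontinuity and compactness, there is $\kappa'<\kappa$ with $\psi^+(A)\le\kappa'\operatorname{tr}A$ for all these $A$.

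Take $X=(H_0+\mu I)^{1/2}$ and $Y=(1-k/p)X^{-1}\mathbf 1$. For $k$-sparse $w$ with $\sigma=\mathbf 1^Tw$, we have $\|w\|^2\ge\sigma^2/k$, and so
$$F(w)-\|Y\|^2\ge(1-k/p)(\sigma^2/k-2\sigma)\ge-\kappa(p-1).$$
On the other hand, $F(\bar w)-\|Y\|^2=-2\kappa(p-1)+O(\mu)$. Lemma 1 with $C=\kappa'I$ and $\tau=2\mu$ gives
$$z^*-z_m^+\ge(\kappa-\kappa')(p-1)-o(1),$$
which is positive for small $\mu$. ∎

The case $k=1$ must be excluded from Theorems 4 and 5, because there the multipliers remove the dependence on $p$. The constant $\gamma$ in the next proof also appears in the rank-constrained Grothendieck problem [17].

**Proposition 7.** For all $p$ and $m$, $\Gamma(p,1,m)\le1/(m+1)$.

*Proof.* Append the ridge term to the data as rows, scale so that $\|Y\|=1$, and separate the component of each column along $Y$. This gives $F(w)=(b^Tw-1)^2+\|Zw\|^2$, with nonzero columns $Z_j$. Hence $z^*=1/(1+B)$, where $B=\max_jb_j^2/\|Z_j\|^2$.

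An $m$-row matrix $\Pi$ with independent $\mathcal N(0,1/m)$ entries has $\mathbb E\,\Pi^T\Pi=I$ and $\mathbb E\|\Pi Z_j\|=\sqrt\gamma\|Z_j\|$, where $\gamma=(\mathbb E\chi_m)^2/m\le1$. Since $\mathbb E\chi_m\,\mathbb E\chi_{m+1}=m$, we have $\gamma\ge m/(m+1)$. By Carathéodory's theorem, finitely many matrices $\Pi_i$ with probabilities $\alpha_i$ reproduce these expectations.

Give agent $i$ the objective $\alpha_i\|\Pi_iZw\|^2$ and the multiplier
$$\lambda^i_j=-2\alpha_i\theta\,b_j\frac{\|\Pi_iZ_j\|}{\sqrt\gamma\,\|Z_j\|}.$$
Its infimum over 1-sparse vectors is at least $-\alpha_i\theta^2B/\gamma$. Give one more agent $(b^Tw-1)^2$ and the multiplier $2\theta b$. Its infimum is at least $2\theta-\theta^2$. The multipliers sum to zero, and $\theta=\gamma/(\gamma+B)$ yields $z_m\ge\gamma/(\gamma+B)\ge\gamma z^*$. ∎

## III. Construction of Evasive Sets

This section builds the vectors used in Theorems 4 and 5. Call a finite set $\mathcal Y\subset\mathbb R^d$ *$\beta$-steerable* if, for every $u$ with $\|u\|\le\beta$, some distribution on $\mathcal Y$ has mean $u$ and covariance at most $I$. Taking $u=0$ shows that such a set is 1-evasive.

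**Lemma 8.** Fix $\delta\in(0,1/6)$. Let $\nu\to\infty$, with $k\ge1$ arbitrary and $d\le k\nu^{o(1)}$, and put $\eta=\nu^{-\delta/4}$. Let $g_{a,j}$, for $a\in[k]$ and $j\in[\nu]$, be independent $\mathcal N(0,I_d)$ vectors. With probability tending to 1, the set
$$\mathcal Y=\Big\{\frac{1}{(1+11\eta)\sqrt k}\sum_ag_{a,j_a}\ :\ j_1,\dots,j_k\in[\nu]\Big\}$$
is $\beta$-steerable with $\beta^2=2(1-3\delta)k\ln\nu$.

*Proof.* For each $a$, form $L=\lfloor\nu^\delta\rfloor$ disjoint groups of $\lfloor\nu^{1-\delta}\rfloor$ vectors. There are $M=kL$ groups in all. Put $R^2=2(1-2\delta)\ln\nu$.

*One target.* Fix $b$ with $\|b\|\le R$, and write $b=\|b\|e$ with $e$ a unit vector. From each group, select the vector $g$ for which $\langle g,e\rangle$ is closest to $\|b\|$. Let $\zeta\in\mathbb R^M$ list the errors $\langle g,e\rangle-\|b\|$.

A given vector has absolute error at most $\eta/2$ with probability at least $\eta\,\nu^{-1+2\delta-o(1)}$. Hence $\mathbb P(|\zeta_i|>\eta/2)\le\exp(-\nu^{\delta/2})$ for large $\nu$. Also, $|\zeta_i|$ is at most $R$ plus the absolute value of one standard Gaussian. Cauchy–Schwarz then gives $\mathbb E\zeta_i^2\le\eta^2$. Note that $\|\zeta\|$ is a 1-Lipschitz function of the Gaussian vectors.

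The selected vectors minus $b$ are the columns of $B=e\zeta^T+G$. The columns of $G$ are independent standard Gaussians in $e^\perp$, because the selection used only components along $e$. Since $d\le\eta^2M$, Gaussian concentration gives
$$\|\zeta\|\le2\eta\sqrt M,\qquad\|G\mathbf 1\|\le2\eta M,\qquad\|G\|\le(1+2\eta)\sqrt M,$$
except with probability at most $3e^{-\eta^2M/2}$. These bounds imply
$$\|B\mathbf 1\|\le4\eta M,\qquad\|B\|\le(1+4\eta)\sqrt M.\tag{6}$$

*All targets.* The ball of radius $R$ has an $\eta$-net of size at most $\exp(k\nu^{o(1)})$, whereas $\eta^2M=k\nu^{\delta/2-o(1)}$. So with probability tending to 1, (6) holds at every net point $b'$. In particular, the average $\bar g(b')$ of the vectors selected for $b'$ is within $4\eta$ of $b'$.

Let $\|b\|\le R-6\eta$. For any unit vector $e$, choose a net point $b'$ within $\eta$ of $b+6\eta e$. Then $\|b'-b\|\le7\eta$ and $\langle\bar g(b')-b,e\rangle\ge\eta$. By separation, $b$ is a convex combination of averages $\bar g(b')$ with $\|b'-b\|\le7\eta$.

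Independently for each $a$, draw $b'$ with these weights and draw one of the $L$ groups uniformly. Let $g_a$ be the vector selected for $b'$ in that group. Then $y=k^{-1/2}\sum_ag_a$ has mean $\sqrt k\,b$. For every unit vector $e$, independence and (6) give
$$\operatorname{Var}\langle e,y\rangle\le\frac1k\sum_a\mathbb E\langle e,g_a-b\rangle^2\le(1+4\eta+7\eta)^2.$$
Thus $\mathcal Y$ is steerable up to radius $\sqrt k(R-6\eta)/(1+11\eta)$, which exceeds $\beta$ for large $\nu$. ∎

Adding a steerable set improves an evasive set. The next lemma is deterministic.

**Lemma 9.** Let $0<t'<t\le1$, and define positive numbers $\rho,\alpha,c$ by
$$\rho^2=\frac{(t-t')(1-t')}{t'},\qquad\alpha^2=\frac{t(1-t')}{t-t'^2},\qquad c^2=\frac{t'(t-t')}{t-t'^2}.$$
Then $\alpha^2+c^2=1$. If $\mathcal V$ is $t$-evasive and $\mathcal Y$ is $\rho\sqrt m$-steerable, then $\alpha\mathcal V+c\mathcal Y$ is $t'$-evasive.

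*Proof.* Put $x=\alpha^2t$ and $\kappa=c\rho$. On $q>\kappa^2$, the function $1-\kappa/\sqrt q$ is positive, increasing and concave. Hence
$$f(q)=(1-\kappa/\sqrt q)^{-2}$$
is decreasing and convex there. Substitution gives $\alpha^2+c^2=1$ and $\kappa/\sqrt x=1-t'/t$. It also shows that $x_0=x/f(x)$ satisfies $x_0+c^2=t'$. Let $\sigma=-x_0f'(x)\ge0$.

Take an admissible $A$ of trace 1, and let $P$ be the orthogonal projector onto its range. The matrix $A+\sigma P/m$ is admissible and has trace at most $1+\sigma$. Since $\alpha\mathcal V$ is $x$-evasive, it contains a point $v$ with
$$v^TAv\le x-\sigma(q-x),\qquad q=\|Pv\|^2/m.\tag{7}$$

We claim that some $u$ with $\|u\|\le\rho\sqrt m$ satisfies $(v+cu)^TA(v+cu)\le x_0$. If $q\le\kappa^2$, take $u=-Pv/c$, which makes the left side zero. Otherwise take $u=-\kappa Pv/(c\sqrt q)$, which makes it $v^TAv/f(q)$. By (7) and convexity,
$$v^TAv\le x_0\big(f(x)+f'(x)(q-x)\big)\le x_0f(q),$$
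and the claim follows.

Draw $y\in\mathcal Y$ with mean $u$ and covariance at most $I$. Then $\mathbb E(v+cy)^TA(v+cy)\le x_0+c^2=t'$, so some outcome satisfies this bound. ∎

Over many small steps, the costs $\rho^2$ form a Riemann sum for $h$. This is why the construction matches the Chernoff bound (3).

**Proposition 10.** Fix $\delta\in(0,1/6)$. Suppose that $n\to\infty$, $n^{-o(1)}\le x\le1-6\delta$, and
$$mh(x)\le2(1-6\delta)k\ln n.$$
For large $n$ there are $d$, an integer $2\le\ell\le n/3$, and vectors $v_{a,j}\in\mathbb R^d$ ($a\in[k]$, $j\in[\ell]$) whose set of sums is $(1-x)$-evasive and which satisfy (5) with $\Delta=(1-o(x))d$.

*Proof.* Let $r=\lceil1/(3\delta^2)\rceil$ and $t_i=1-ix/r$ for $0\le i\le r$. Put
$$\rho_i^2=\frac{(t_{i-1}-t_i)(1-t_i)}{t_i},\qquad\bar h=\sum_{i=1}^r\rho_i^2.$$
Then $\bar h$ is the right Riemann sum of $\int_0^x\frac{u}{1-u}\,du=h(x)$. The integrand is increasing, so
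$$\bar h\le h(x)+\frac{x^2}{r(1-x)}\le(1+\delta)h(x).$$
Also $\bar h\le x^2/(6\delta)$ and $\rho_i^2\ge x^2/r^2$, so $\rho_i^2/\bar h\ge6\delta/r^2$. Define
$$d=\Big\lceil\frac{k\ln^2n}{x^2}\Big\rceil,\qquad\nu_0=\lceil n^\delta\rceil,\qquad\nu_i=\big\lceil n^{(1-2\delta)\rho_i^2/\bar h}\big\rceil\quad(i\in[r]).$$
Each $\nu_i$ is at least a fixed positive power of $n$. Hence $d\le k\nu_i^{o(1)}$ and $\eta_i=\nu_i^{-\delta/4}=o(x)$.

Construct $\mathcal Y_0,\dots,\mathcal Y_r$ independently as in Lemma 8, from vectors $g^i_{a,j}$ with $j\in[\nu_i]$. With probability tending to 1, they are all steerable. For $i\ge1$, their radii satisfy
$$\beta_i^2\ge\frac{2(1-3\delta)(1-2\delta)k\ln n}{(1+\delta)h(x)}\,\rho_i^2\ge m\rho_i^2.$$
Start with the 1-evasive set $\mathcal Y_0$ and apply Lemma 9 a total of $r$ times. This gives deterministic weights with $\sum_i\omega_i^2=1$ such that $\sum_i\omega_i\mathcal Y_i$ is $(1-x)$-evasive. This set is exactly the set of sums of the vectors
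$$v_{a,(j_0,\dots,j_r)}=\frac1{\sqrt k}\sum_{i=0}^r\frac{\omega_i\,g^i_{a,j_i}}{1+11\eta_i}.$$
The number of indices is $\ell=\prod_i\nu_i\le2^{r+1}n^{1-\delta}\le n/3$.

There are at most $n^k$ signed sums. Each is $\mathcal N(0,\sigma^2I_d)$, with $\sigma^2=1-o(x)$. By (3), a $\chi^2_d$ variable is below $(1-3x/\sqrt{\ln n})d$ with probability at most $n^{-9k/4}$. A union bound shows that (5) also holds with probability tending to 1. ∎

For Proposition 3(b), the indices must be exactly uniform. We achieve this with Krivine's rounding [15], and we handle all forms by a net, as in [13].

**Proposition 11.** Let $p$ be large, $2\le k\le p^{1/8}$ and $m\le p^{1/8}$. Put
$$B=\lfloor\tfrac19\log_2p\rfloor,\qquad D=\lfloor k/2\rfloor B,\qquad g=\tfrac16\min\{1,\sqrt{D/m}\}.$$
There are vectors satisfying the hypotheses of Proposition 3(b) with $t=1-g/2$ and $\Delta=(1-g/4)d$.

*Proof.* Let $d=\lceil p^{1/7}\rceil$, $L=\lceil p^{3/4}\rceil$ and $\ell=L2^B$, so that $3k\ell\le p$. Draw independent standard Gaussian matrices $G_i,G_i'\in\mathbb R^{d\times D}$ for $i\in[L]$. Divide $[G_i,G_i']$ into $2\lfloor k/2\rfloor$ consecutive blocks $G_{i,a}$ of $B$ columns, and set
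$$v_{a,(i,\sigma)}=G_{i,a}\,\sigma/\sqrt{2D},\qquad\sigma\in\{\pm1\}^B.$$
If $k$ is odd, set all $v_{k,j}=0$.

Each of the at most $p^k$ signed sums is $\mathcal N(0,I_d)$. By (3), with probability tending to 1 they all have squared norm at least $(1-3\sqrt{k\ln p/d})d$. For large $p$ this exceeds $(1-g/4)d$.

*Coupling the signs.* Fix an admissible $A$ of trace 1 and one pair $(G,G')$. Choose an orthogonal matrix $O$ with $\langle O,G^TAG'\rangle=\|G^TAG'\|_*$. Entrywise powers of $O$ have norm at most 1, by Schur's inequality. So the matrix $C$ with entries $-\sin(\pi O_{jl}/4)$ has norm at most $\sinh(\pi/4)<1$.

Take two jointly Gaussian standard vectors with cross-covariance $C$, and let $\sigma,\sigma'$ be their signs. Each is uniform on $\{\pm1\}^D$. The Gaussian arcsine identity gives $\mathbb E\,\sigma\sigma'^T=\frac2\pi\arcsin C=-O/2$, entrywise. For $v=(G\sigma+G'\sigma')/\sqrt{2D}$, the mean of $v^TAv$ is therefore
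$$f_A(G,G')=\frac{\operatorname{tr}(G^TAG)+\operatorname{tr}(G'^TAG')-\|G^TAG'\|_*}{2D}\ge0.$$
Draw $i\in[L]$ uniformly and use this coupling for $(G_i,G_i')$. For odd $k$, draw $J_k$ independently and uniformly. Every index $J_a$ is then uniform. It remains to show that $\frac1L\sum_if_A(G_i,G_i')\le1-g/2$ for all such $A$.

*The mean.* The function $\mathbb E\|G^TAG'\|_*$ is convex and symmetric in the $m$ leading eigenvalues of $A$. It is thus at least $\mathbb E\|M\|_*/m$, where $M=Z^TZ'$ for independent $m\times D$ standard Gaussian matrices $Z,Z'$. We have $\mathbb E\|M\|_F^2=mD^2$. For a fixed symmetric matrix $V$,
$$\mathbb E[ZZ^TVZZ^T]=D(D+1)V+D(\operatorname{tr}V)I.$$
It follows that
$$\mathbb E\operatorname{tr}\big((MM^T)^2\big)=mD^2\big[(D+1)(D+m+1)+mD+2\big]\le9mD^3\max\{D,m\}.$$
Hölder's inequality for the singular values gives
$$\mathbb E\|M\|_*\ge\frac{(mD^2)^{3/2}}{(9mD^3\max\{D,m\})^{1/2}}=2mDg.$$
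Hence $\mathbb Ef_A\le1-g$.

*Uniformity.* The function $f_A$ vanishes at $A=0$. In operator norm it is $W$-Lipschitz in $A$, where $W=(\|G\|_F^2+\|G'\|_F^2)/D$. With probability tending to 1, all $L$ pairs have $W\le4d$.

Apply Hoeffding's inequality to $f_A\mathbf 1_{\{W\le4d\}}\in[0,4d]$. For a fixed $A$, its average over the pairs exceeds $1-3g/4$ with probability at most $\exp(-Lg^2/(128d^2))$. The admissible matrices of trace 1 have a $g/(16d)$-net whose size has logarithm $O(p^{2/7}\ln p)$. Since $g^2\ge p^{-1/8}/36$, we have $Lg^2/d^2=\Omega(p^{1/3})$. A union bound over the net and the Lipschitz estimate give the required bound $1-g/2$. ∎

## IV. Numerical Examples

We first give a small instance that can be checked by hand. Let $p=N=2$, $k=1$, and
$$F_1(w)=3(w_1-1)^2+\|w\|^2,\qquad F_2(w)=3(w_2-1)^2+\|w\|^2.$$
Each agent has one row and half of the ridge term, and $z^*=21/5$.

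Let agent 1 use $(1/2,0)$ with probability $2/3$ and $(0,1)$ with probability $1/3$. Let agent 2 do the same with the coordinates exchanged. Both means are $(1/3,1/3)$, and both expected costs are 2. Thus $\phi(\lambda,0)\le4<z^*$ for every $\lambda$. This remains true under any box constraint $\|w\|_\infty\le M$ with $M\ge1$. A small change in one response makes the optimal regressor unique and preserves the gap.

The proof of [1, Lemma 1] freezes supports that are optimal at a maximizing multiplier. It then treats that multiplier as a maximizer of the frozen dual. This step can fail when several supports tie.

**Remark 2.** A positive gap also prevents the consensus asserted in [1, Theorem 3], whatever the step sizes. Suppose that the local minimizers converge to a common point $w$. Their local values are then at least $-C(1+\|\lambda^i\|)$, for some constant $C$. A suitable 1-sparse test point has value at most $C-c\|\lambda^i\|^2$ with $c>0$, so the multipliers are bounded. The multiplier terms then cancel in the limit, and $\phi(\lambda,0)\to F(w)\ge z^*$. This contradicts the gap.

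The table evaluates the limiting constant $2/h(\varepsilon)$ of Theorem 4, for $k\ge3$ and $p/k\to\infty$.

| Worst-case relative gap $\varepsilon$ | 0.9 | 0.5 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Rows per agent, divided by $k\ln(p/k)$ | 1.43 | 10.4 | 373 | 1,546 | 39,733 |

## V. Conclusion and Future Research

We have determined how far the choice of splitting can improve the consensus dual in the worst case. For $2\le k<p$, exactness needs local problems of rank $p-1$. In the range of Theorem 4, the gap follows the sharp law (2). There, optimizing both the splitting and the multipliers gains nothing, to first order, over Gaussian mixing with zero multipliers.

Several questions remain open. For $k=2$ and for $\Gamma^+$, we have the order of the gap in the range of Theorem 5, but not the constant. We have not determined how the gap decays for $m$ beyond the ranges of Theorems 4 and 5. Algorithm 1 does not optimize the number of agents. Finally, our hard instances are ill-conditioned, and it would be useful to know the analogue of (2) under a bound on the condition number.
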